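# Chebyshev Greedy Algorithms without Uniform Curvature: Oracle Inequalities and Minimax Rates under Weak Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Dai and Ing showed that the Chebyshev greedy algorithm (CGA), stopped by a high-dimensional Akaike information criterion (HDAIC), has prediction error of order $(\log p/n)^{1-1/2r}$ at sparsity level $r$. They assume uniform curvature and an $\ell_1$ bound on the regressions among the predictors. We remove the second assumption and obtain an oracle inequality. We then allow the curvature to vary with the level of the risk, and give a stopping rule that adapts to it. In logistic regression with correlated Gaussian-like predictors, CGA+HDAIC, safeguarded against separation, satisfies an oracle inequality whose constants do not depend on the size of the coefficients. At every signal strength $B\ge1$ it adaptively attains the rate
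$$\min\big\{B^{1/2r}(\log p/n)^{1-1/2r},\ (\log p/n)^{(2r-1)/(2r+1)}\big\},$$
which we prove to be minimax. We also treat quantile regression with a vanishing error density.

**Keywords:** Chebyshev greedy algorithm, information criterion, oracle inequality, weak sparsity, logistic regression, quantile regression

## 1. Introduction

Forward selection is among the cheapest ways to fit a model when the number of predictors $p$ exceeds the sample size $n$. For data $(y_i,x_i)$ and a loss $\gamma$ that is convex in $\beta$, put
$$\ell_n(\beta)=\frac1n\sum_{i=1}^n\gamma(\beta,y_i,x_i),\qquad \ell(\beta)=\mathrm E\,\ell_n(\beta),\qquad \mathcal E(\beta)=\ell(\beta)-\ell(\beta^*),$$
where $\beta^*$ minimizes $\ell$ over the parameter set $\mathbb B$. When $\beta^*$ has many small entries, the aim is a small prediction error $\mathcal E$. Such vectors are described by the weak sparsity condition
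$$\|\beta^*(J)\|_1\le C_r\|\beta^*(J)\|_2^{(2r-2)/(2r-1)}\quad\text{for all }J\subset\{1,\dots,p\},\tag{1}$$
where $1\le r\le\infty$ and the exponent is 1 for $r=\infty$.

Ing (2020) obtained adaptive rates for the orthogonal greedy algorithm in weakly sparse linear models. Chen, Dai and Ing (manuscript; CDI below) extended them to convex losses on an $\ell_1$ ball. They measure the noise by a sequence $R=\mathcal R_{n,p}\to0$, typically $\log p/n$, through the following condition.

**(U)** With probability tending to one, $\sup_{\beta\in\mathbb B}\|\nabla\ell_n(\beta)-\nabla\ell(\beta)\|_\infty\le\lambda:=s_0\sqrt R$.

Their main result, Theorem 4.1, bounds the prediction error of CGA+HDAIC by
$$O_p(R^{1-1/2r}),\qquad O_p(R\log(1/R)),\qquad O_p(R),\tag{2}$$
for $r<\infty$, for $r=\infty$, and for nonzero coefficients bounded away from zero, respectively.

Two assumptions limit that theorem. Condition (C\*) asks that the Hessian-weighted regression of any predictor on any small set of others have bounded $\ell_1$ norm. Conditions (A3) and (A4) ask for fixed smoothness and strong convexity constants $M_2$ and $\delta$, and the penalty constant must exceed $s_0^2/\delta$. In logistic regression with standard Gaussian predictors and $\|\beta^*\|_2=B$, the constant $\delta$ is at most of order $B^{-3}$. In quantile regression it can be zero.

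We show that CGA needs only a bounded ratio of smoothness to curvature *at each level of the risk*. This leads to three improvements.

1. The rates (2) hold without (C\*). They follow from an oracle inequality that needs no sparsity assumption and holds down to the sharp penalty constant $s_0^2/(2\delta)$ (Theorem 4.1).
2. The growth of the risk may be nonquadratic and unknown, and $\ell_n$ may be nondifferentiable. A stopping rule that uses only $\lambda$ adapts to both growth and sparsity (Theorem 4.2).
3. In logistic regression, the bound on the parameter can be dropped and the penalty constant can be an absolute number (Theorem 5.1). The minimax rate under weak sparsity changes exponent as the signal grows, and CGA+HDAIC attains it throughout (Theorem 5.2).

### 1.1 Organization and Notations

Section 2 describes the procedures. Section 3 studies the path of CGA and Section 4 the stopping rules. Section 5 contains the applications and the comparisons with earlier work. Auxiliary lemmas are in the Appendix.

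We write $\beta(J)$ for a subvector, $\mathbb R^J$ for the vectors supported in $J$, $e_j$ for the coordinate vectors, and $P_n$ for the sample average. The $\ell_1$ norm of $\beta$ after its $k$ entries of largest modulus are deleted is $\mathrm{tail}_k(\beta)$. The exponent $1/2r$ means $1/(2r)$. The positive constants $c$ and $C$ may change from line to line.

## 2. Methodology

Let $\mathbb B=\{\beta:\|\beta\|_1\le M_1\}$, except in Section 5.1, where $\mathbb B=\mathbb R^p$. We assume that $\ell$ and $\ell_n$ are finite and convex on an open convex set containing $\mathbb B$. Let $1\le K_n\le p$.

**Algorithm 1 (CGA).** Set $\hat J_0=\emptyset$ and $\hat\beta_0=0$. For $m=0,\dots,K_n-1$:

1. Take a subgradient $z_m$ of $\ell_n$ at $\hat\beta_m$ with $z_m^\top(\beta-\hat\beta_m)\ge0$ for all $\beta\in\mathbb B\cap\mathbb R^{\hat J_m}$.
2. Form $\hat J_{m+1}$ by adding an index $j\notin\hat J_m$ that maximizes $|z_{m,j}|$.
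3. Let $\hat\beta_{m+1}$ minimize $\ell_n$ over $\mathbb B\cap\mathbb R^{\hat J_{m+1}}$.

The subgradient exists because $\hat\beta_m$ is optimal. For a differentiable loss and interior iterates, this is the algorithm of CDI. Put
$$F_m=\ell_n(\hat\beta_m),\quad \mathcal E_m=\mathcal E(\hat\beta_m),\quad \mu_m=\|z_m(\hat J_m)\|_\infty,\quad g_m=\|z_m(\hat J_m^c)\|_\infty-\mu_m,$$
with $\mu_0=0$. Step 1 gives $z_m^\top\hat\beta_m=-M_1\mu_m$. Also $-z_m^\top\beta\le\mu_m\|\beta\|_1+g_m\|\beta(\hat J_m^c)\|_1$. Convexity therefore gives
$$F_m-\ell_n(\beta)\le g_m\|\beta(\hat J_m^c)\|_1,\qquad\beta\in\mathbb B.\tag{3}$$
This also holds for $\mathbb B=\mathbb R^p$, where $\mu_m=0$.

HDAIC selects
$$\hat k\in\arg\min_{1\le m\le K_n}\mathrm{HDAIC}(m),\qquad \mathrm{HDAIC}(m)=F_m+\omega mR.$$
For unknown curvature we use pairwise comparisons, in the spirit of Lepski (1990). Set $k_0=0$ and
$$k_m=\begin{cases}m,&\text{if }F_{k_{m-1}}-F_m>\lambda\sqrt m\,\|\hat\beta_{k_{m-1}}-\hat\beta_m\|_2,\\ k_{m-1},&\text{otherwise,}\end{cases}\qquad\tilde k=k_{K_n}.\tag{4}$$

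## 3. Theory of CGA under Varying Curvature

Section 3.1 gives a deterministic bound on the number of iterations. Section 3.2 applies it to the sample path.

### 3.1 The Number of Iterations

In our applications, $\Delta_m$ is the amount by which $F_m$ exceeds the loss of a sparse vector $\beta^\circ$.

**Theorem 3.1** *Let $\|\beta^\circ\|_0\le k$, let $J_0\subset J_1\subset\cdots$ be index sets, and let $\Delta_0\ge\dots\ge\Delta_T>0$. Let $D$ be a positive function such that $D(u)^q/u$ is nondecreasing for some $q\ge2$. Put $a_m=\|\beta^\circ(J_m^c)\|_1$. If*
$$\|\beta^\circ(J_m^c)\|_2^2\le D(\Delta_m)^2\le\Lambda a_m^2\Big(1-\frac{\Delta_{m+1}}{\Delta_m}\Big),\qquad 0\le m<T,\tag{5}$$
*then $T\le4q\Lambda k$.*

**Proof** Put $\Phi_m=D(\Delta_m)^2$ and $w_m=(\Phi_m-\Phi_{m+1})/\Phi_m^2$. By concavity,
$$\frac{\Phi_{m+1}}{\Phi_m}\le\Big(\frac{\Delta_{m+1}}{\Delta_m}\Big)^{2/q}\le1-\frac2q\Big(1-\frac{\Delta_{m+1}}{\Delta_m}\Big).$$
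Hence (5) gives $1\le(q\Lambda/2)a_m^2w_m$, and it suffices to show that $\sum_{m<T}a_m^2w_m\le8k$. Since $w_l\le\Phi_{l+1}^{-1}-\Phi_l^{-1}$ and $w_m\le\Phi_m^{-1}$,
$$\sum_{l\le m}w_l\le2/\Phi_m.\tag{6}$$

List the nonzero values $|\beta_j^\circ|$ as $b_1,b_2,\dots$ in reverse order of entry into the sets $J_m$, starting with those that never enter. Put $A_i=\sum_{l\le i}b_l$ and $Q_i=\sum_{l\le i}b_l^2$. There is a nonincreasing sequence $i_m$ with $a_m=A_{i_m}$ and $Q_{i_m}\le\Phi_m$. Applying (6) at the last $m<T$ with $i_m\ge i$ gives
$$\sum_{m<T}a_m^2w_m=\sum_i(A_i^2-A_{i-1}^2)\sum_{m<T:\,i_m\ge i}w_m\le4\sum_i\frac{b_iA_i}{Q_i}.$$
The weighted Hardy inequality (Copson, 1927) states that, for $\nu_i>0$ and $f_i\ge0$,
$$\sum_i\nu_i\Big(\frac{\sum_{l\le i}\nu_lf_l}{\sum_{l\le i}\nu_l}\Big)^2\le4\sum_i\nu_if_i^2.$$
With $\nu_i=b_i^2$ and $f_i=1/b_i$ it gives $\sum_i(b_iA_i/Q_i)^2\le4k$. By the Cauchy–Schwarz inequality, $\sum_ib_iA_i/Q_i\le2k$. ∎

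**Remark 3.1** The bound does not involve $\Delta_0/\Delta_T$. This allows the signal in Section 5.1 to be arbitrarily strong without a logarithmic loss.

### 3.2 Convergence of the Sample CGA

Fix $\lambda>0$, $\kappa\ge1$ and $q\ge2$. Let $d$ be a positive function on $(0,\infty)$ such that $d(u)/u$ is nonincreasing and $d(u)^q/u$ is nondecreasing. We work on the event where the following conditions hold.

**(B1)** (Growth) If $\beta\in\mathbb B$ and $\mathcal E(\beta)\le u$, then $\|\beta-\beta^*\|_2\le d(u)$.

**(B2)** (Smoothness at the current level) Let $\beta\in\mathbb B$, $\|\beta\|_0\le K_n$ and $u=\mathcal E(\beta)>0$. Put $\tau=d(u)/\sqrt\kappa$. Then $\tau\le2M_1$, and
$$\ell_n(\beta+h)-\ell_n(\beta)-z^\top h\le u\|h\|_1^2/\tau^2+2\lambda\|h\|_1$$
whenever $z\in\partial\ell_n(\beta)$, $\beta+h\in\mathbb B$ and $\|h\|_1\le\tau$.

**(B3)** (Noise) If $\beta,\beta'\in\mathbb B\cap\mathbb R^J$ and $|J|\le2K_n$, then
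$$|(\ell_n-\ell)(\beta)-(\ell_n-\ell)(\beta')|\le\lambda\sqrt{|J|}\,\|\beta-\beta'\|_2.$$

The curvature at level $u$ is $u/d(u)^2$, which may tend to zero or infinity. The statistical cost of $s$ variables is
$$\mathcal V(s)=\inf\{u>0:\lambda\sqrt s\,d(u)\le u\}.$$
The defining inequality holds for every $u>\mathcal V(s)$.

**Theorem 3.2** *Assume (B1)–(B3). Let $\beta^\circ\in\mathbb B$ have at most $k$ nonzero entries, where $k\ge1$ and $T=\lceil14000\,q\kappa k\rceil\le K_n$. Then*
$$\min_{0\le m\le T}\mathcal E_m\le\zeta:=\max\{4\mathcal E(\beta^\circ),\mathcal V(128T)\}.$$

**Proof** Suppose that $\mathcal E_m>\zeta$ for all $m\le T$. Put $d_m=d(\mathcal E_m)$, $\Delta_m=F_m-\ell_n(\beta^\circ)$ and $a_m=\|\beta^\circ(\hat J_m^c)\|_1$.

**Step 1: The sample gap.** By (B1), $\|\beta^\circ(\hat J_m^c)\|_2\le\|\hat\beta_m-\beta^\circ\|_2\le2d_m$. For this pair, the bound in (B3) is at most $2\lambda\sqrt{2T}d_m\le\mathcal E_m/4$. Hence
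$$\mathcal E_m/2\le\Delta_m\le5\mathcal E_m/4,\qquad 2d_m\le4d(\Delta_m)\le5d_m.\tag{7}$$
For $m<T$, (3) gives $g_ma_m\ge\Delta_m$. Since $a_m\le2\sqrt k\,d_m$ and $T\ge8k$, we obtain $g_m\ge\mathcal E_m/(4\sqrt k\,d_m)\ge8\lambda$.

**Step 2: The gain from one iteration.** Let $j$ be the next index, and put $w=-\mathrm{sign}(z_{m,j})e_j-\hat\beta_m/M_1$. Then $\|w\|_1\le2$ and $z_m^\top w=-g_m$. Moreover, $\hat\beta_m+tw\in\mathbb B\cap\mathbb R^{\hat J_{m+1}}$ for $0\le t\le M_1$. With $\tau=d_m/\sqrt\kappa$, (B2) and $g_m\ge8\lambda$ give
$$\Delta_m-\Delta_{m+1}\ge tg_m/2-4\mathcal E_mt^2/\tau^2,\qquad0\le t\le\tau/2.$$
The left side is less than $5\mathcal E_m/4$, so the choice $t=\tau/2$ shows that $g_m\tau\le9\mathcal E_m$. We may therefore take $t=g_m\tau^2/(18\mathcal E_m)$, which yields $\Delta_m-\Delta_{m+1}\ge g_m^2\tau^2/(65\mathcal E_m)$.

**Step 3: Counting.** By Steps 1 and 2,
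$$a_m^2\Big(1-\frac{\Delta_{m+1}}{\Delta_m}\Big)\ge\frac{\Delta_m\tau^2}{65\mathcal E_m}\ge\frac{d_m^2}{130\kappa}.$$
By (7), condition (5) holds with $D=4d$ and $\Lambda=3250\kappa$. Theorem 3.1 gives $T\le13000\,q\kappa k$, a contradiction. ∎

## 4. Analysis of CGA+HDAIC and of the Comparison Rule

### 4.1 An Oracle Inequality for CGA+HDAIC

**(Q)** The risk is differentiable, $\nabla\ell(\beta^*)=0$, and $\|\nabla\ell(\beta)-\nabla\ell(\beta')\|_\infty\le M_2\|\beta-\beta'\|_1$ on $\mathbb B$. For some $\delta,\epsilon>0$, we have $\mathcal E(\beta)\ge\frac\delta2\|\beta-\beta^*\|_2^2$ whenever $\beta\in\mathbb B$ and $\|\beta-\beta^*\|_2\le\epsilon$.

**Theorem 4.1** *Assume (Q), $\omega>s_0^2/(2\delta)$ and $\lambda\sqrt{K_n}\le\delta\epsilon/4$. There is a constant $C$, depending only on $M_1,M_2,\delta,\epsilon,s_0,\omega$, such that on the event in (U),*
$$\mathcal E_{\hat k}\le C\min_{1\le k\le K_n/C}\Big\{\min_{\beta\in\mathbb B,\ \|\beta\|_0\le k}\mathcal E(\beta)+kR\Big\}.$$

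**Proof** **Step 1: The path.** Write $\rho=\|\beta-\beta^*\|_2$ and $\delta_0=\delta\min\{1,\epsilon/(2M_1)\}$. By convexity,
$$\mathcal E(\beta)\ge\tfrac\delta2\min(\rho^2,\epsilon\rho)\ge\tfrac{\delta_0}2\rho^2\quad\text{on }\mathbb B.\tag{8}$$
Thus (B1) holds with $d(u)=\sqrt{2u/\delta_0}$ and $q=2$.

We may assume $M_2\ge\delta_0$. Take $\kappa=M_2/\delta_0$, so that $\tau^2=2u/M_2$. Since $\mathcal E\le2M_2M_1^2$ on $\mathbb B$, we have $\tau\le2M_1$. The Taylor remainder of $\ell$ is at most $M_2\|h\|_1^2/2$. By (U), that of $\ell_n$ exceeds it by at most $2\lambda\|h\|_1$. This proves (B2). Condition (B3) follows from (U) and the Cauchy–Schwarz inequality.

Here $\mathcal V(s)=2s\lambda^2/\delta_0$. For any $k$-sparse $\beta^\circ\in\mathbb B$, Theorem 3.2 therefore provides $m\le T\le Ck$ with $\mathcal E_m\le C\{\mathcal E(\beta^\circ)+kR\}$.

**Step 2: The selection.** Choose $\vartheta\in(1/2,1)$ and $\nu>0$ with $s_0^2/(2\vartheta\delta)+\nu\le\omega$. Put $s=\max(\hat k,T)$ and $\rho_l=\|\hat\beta_l-\beta^*\|_2$. Since $\mathrm{HDAIC}(\hat k)\le\mathrm{HDAIC}(T)$ and $F_T\le F_m$, (B3) gives
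$$\mathcal E_{\hat k}+\omega\hat kR\le\mathcal E_m+\omega TR+\lambda\sqrt s(\rho_{\hat k}+\rho_m).$$
By (8),
$$\lambda\sqrt s\,\rho_{\hat k}\le\vartheta\mathcal E_{\hat k}+\frac{s\lambda^2}{2\vartheta\delta},\qquad\lambda\sqrt s\,\rho_m\le\nu sR+C\mathcal E_m.$$
In the first inequality, the case $\rho_{\hat k}>\epsilon$ uses $\lambda\sqrt s\le\delta\epsilon/4$. As $s\le\hat k+T$, we conclude that $(1-\vartheta)\mathcal E_{\hat k}\le C\mathcal E_m+2\omega TR$. ∎

**Corollary 4.1** *Assume (Q), (U), $\omega>s_0^2/(2\delta)$, $K_n\ge cR^{-1/2}$ and $K_nR\to0$. Then the three rates in (2) hold under their respective sparsity conditions. The first holds whenever $\mathrm{tail}_k(\beta^*)\le Ak^{1-r}$ for all $k\ge1$.*

**Proof** Put $t_k=\mathrm{tail}_k(\beta^*)$. By Theorem 4.1 and Lemma 7.1, $\mathcal E_{\hat k}\le C(t_k^2/k+kR)$ for $1\le k\le K_n/C$. If $t_k\le Ak^{1-r}$, take $k$ to be a small multiple of $R^{-1/2r}$.

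Condition (1) implies such a tail bound. For $r=1$ this is immediate. For $1<r<\infty$, apply (1) to the tail, whose squared Euclidean norm is at most $(t_k-t_{k+1})t_k$. This gives $t_k-t_{k+1}\ge ct_k^{r/(r-1)}$. Hence $t_k^{-1/(r-1)}$ increases by at least a constant at each step, until $t_k$ vanishes.

For $r=\infty$, the same argument gives $t_{k+1}\le(1-c)t_k$, and we take $k$ to be a large multiple of $\log(1/R)$. If the nonzero coefficients are bounded away from zero, then $t_k=0$ for a bounded $k$. ∎

**Remark 4.1** Conditions (A1) and (A4) of CDI give the stationarity and growth in (Q). In one respect (Q) is stronger than their assumptions: it asks for smoothness throughout $\mathbb B$, whereas (A3) asks for it at the population minimizers of submodels. Their condition (EG3) for generalized linear models provides this, because the diagonal of a positive semidefinite matrix bounds all its entries.

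**Remark 4.2** The threshold for $\omega$ is sharp. Take $\ell(\beta)=\delta\|\beta\|_2^2/2$, $\ell_n(\beta)=\ell(\beta)-\lambda\sum_j\beta_j$ and $K_n=\lfloor M_1\delta/\lambda\rfloor\le p$. Each iteration lowers $\ell_n$ and raises $\mathcal E$ by $\lambda^2/(2\delta)$. If $\omega<s_0^2/(2\delta)$, then $\hat k=K_n$, and the error is of order $\sqrt R$ although $\beta^*=0$.

### 4.2 Adaptation to Unknown Curvature

**Theorem 4.2** *Under the assumptions of Theorem 3.2, the rule (4) satisfies*
$$\mathcal E_{\tilde k}\le2\max\{4\mathcal E(\beta^\circ),\mathcal V(128T)\}.$$

**Proof** By (B3), every replacement in (4) lowers the population risk. Choose $m\le T$ with $\mathcal E_m\le\zeta$ and put $l=k_m$. Then $\mathcal E_{\tilde k}\le\mathcal E_l$.

Either $l=m$ or the test at step $m$ failed. In both cases $F_l-F_m\le\lambda\sqrt m\|\hat\beta_l-\hat\beta_m\|_2$. If $\mathcal E_l>\zeta$, then (B1) and (B3) give
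$$\mathcal E_l\le\zeta+4\lambda\sqrt T\,d(\mathcal E_l)\le\zeta+\mathcal E_l/2.$$
Hence $\mathcal E_l\le2\zeta$. ∎

**Remark 4.3** Rule (4) uses none of $d$, $q$, $\kappa$ or $k$. Under (Q) and (U), it attains the rates (2) without knowledge of $\delta$.

## 5. Applications to Logistic and Quantile Regression

From now on the observations are i.i.d., $p\ge n$ and $R=\log p/n$.

### 5.1 Logistic Regression at Every Signal Strength

Let $y\in\{0,1\}$, $\gamma=\log(1+e^{x^\top\beta})-yx^\top\beta$ and $\mathbb B=\mathbb R^p$. The function $\eta(x)=P(y=1\mid x)$ is arbitrary. Assume that $\mathrm Exx^\top$ is nonsingular with diagonal entries at most one, and put
$$\|\beta\|^2=\mathrm E(x^\top\beta)^2,\qquad\langle\beta\rangle=\max(1,\|\beta\|).$$

**(D1)** For some $L\ge1$ and every $\|\cdot\|$-orthonormal pair $v,w$, the vector $(x^\top v,x^\top w)$ has a density $f$ with
$$L^{-1}1\{\|z\|_\infty\le1/L\}\le f(z)\le L\exp(-\|z\|_2^2/L).$$

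**(D2)** For some $\phi\in(0,1]$, we have $\|v\|^2\ge\phi\|v\|_2^2$ whenever $\|v\|_0\le2K_n$.

Centered Gaussian predictors satisfy (D1) with $L=7$, whatever their covariance. Diakonikolas et al. (2020) use conditions of this type for learning halfspaces. No upper eigenvalue bound is imposed.

We identify $\beta$ with the function $\sigma(x^\top\beta)$, where $\sigma(a)=1/(1+e^{-a})$. Define
$$H^2(\eta,\eta')=\mathrm E\big[(\sqrt\eta-\sqrt{\eta'})^2+(\sqrt{1-\eta}-\sqrt{1-\eta'})^2\big].$$
The corresponding Kullback–Leibler divergence satisfies $\mathrm{KL}\ge H^2$. If $\eta=\sigma(x^\top\beta^*)$, then $\mathcal E(\beta)=\mathrm{KL}(\beta^*,\beta)$. Let $\ell_n(\eta)\ge0$ be the average negative log-likelihood of $\eta$.

The data may become separable, so we add a safeguard. Assume $\omega K_nR\le1/2$. At the first $m\ge1$ for which some $\beta\in\mathbb R^{\hat J_m}$ has $\ell_n(\beta)<\omega mR$, set $\hat\beta_m=t\beta$, where $t\in(0,1)$ solves $\ell_n(t\beta)=\omega mR$, and stop. HDAIC is minimized over the computed iterates.

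Until then, the minimizers exist almost surely. Indeed, nonexistence requires a nonzero $v\in\mathbb R^{\hat J_m}$ with $(2y_i-1)x_i^\top v\ge0$ for all $i$. By (D1), hyperplanes through the origin have probability zero, so almost surely fewer than $m$ of these products vanish. The infimum is then below $m/n$, which triggers the safeguard.

**Theorem 5.1** *Assume (D1), (D2), $\omega\ge40$, $\omega K_nR\le1/2$ and $n\ge n_0(L)$. There is $C=C(L,\omega)$ such that, for every $\eta$, every $1\le k\le\phi K_n/C$ and every $\beta^\circ\in\mathbb R^p$ with $\|\beta^\circ\|_0\le k$,*
$$\mathrm E\,H^2(\eta,\hat\beta_{\hat k})\le C\Big\{\mathrm{KL}(\eta,\beta^\circ)+\frac{k\log p}{\phi n}\Big\}.$$
*If $\eta=\sigma(x^\top\beta^*)$ for some $\beta^*\in\mathbb R^p$, the same bound holds for $\mathrm E\min(1,\mathcal E_{\hat k})$.*

**Proof** We work on the event of Lemma 7.3. Its complement contributes at most $6/p\le6R$ to either expectation.

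**Step 1: The size of the iterates.** Every iterate satisfies $F_m\ge\omega mR$ and $\hat\beta_m^\top\nabla\ell_n(\hat\beta_m)\le0$. For a safeguarded iterate, the second inequality follows from convexity along its ray. Direct calculation gives
$$\ell_n(\beta)-\beta^\top\nabla\ell_n(\beta)=P_nS(x^\top\beta),\qquad S(a)=\log(1+e^{-|a|})+\frac{|a|}{1+e^{|a|}}\le2e^{-|a|/2}.$$
Lemma 7.3(a) now gives $F_m\le C/\langle\hat\beta_m\rangle+20mR$ for $m\ge1$. Since $20mR\le F_m/2$,
$$\langle\hat\beta_m\rangle\le C/F_m\le Cn\le n^2.\tag{9}$$
Thus Lemma 7.3(c) applies to every iterate.

**Step 2: The path.** Let $T=\lceil C_1k/\phi\rceil\le K_n$, where $C_1\ge1$ is chosen below, and put
$$\zeta=[\ell_n(\beta^\circ)-\ell_n(\eta)]_++H^2(\eta,\beta^\circ)+TR,\qquad\Delta_m=F_m-\ell_n(\beta^\circ).$$
Assume that the safeguard is not triggered at any $m\le T$. We claim that $\Delta_T\le40\zeta$.

Suppose not. Then $\Delta_m>40\zeta$ for all $m\le T$. Put
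$$b=\langle\beta^\circ\rangle,\qquad\Gamma_m=b^{-1}+\Delta_m,\qquad a_m=\|\beta^\circ(\hat J_m^c)\|_1.$$
Lemma 7.3(c) gives $H^2(\eta,\hat\beta_m)\le\Delta_m+17\zeta$. By the triangle inequality, $H^2(\beta^\circ,\hat\beta_m)\le3\Delta_m$. Parts (a) and (d) of Lemma 7.2, together with (D2), yield
$$1/\langle\hat\beta_m\rangle\le C\Gamma_m,\qquad\|\beta^\circ(\hat J_m^c)\|_2^2\le C_2b^2\Delta_m\Gamma_m/\phi.\tag{10}$$

Let $m<T$ and $|t|\le1/2$. Then $\langle\hat\beta_m+te_j\rangle\ge\langle\hat\beta_m\rangle/2$. Since $\sigma'(a)\le e^{-|a|}$, Lemma 7.3(b) and (10) bound the second derivative of $t\mapsto\ell_n(\hat\beta_m+te_j)$ by $C_3\Gamma_m$, where we take $C_3\ge8$. Therefore
$$\Delta_m-\Delta_{m+1}\ge tg_m-C_3\Gamma_mt^2/2,\qquad0\le t\le1/2.$$
The left side is at most $\Gamma_m$, so the choice $t=1/2$ gives $g_m\le C_3\Gamma_m/2$. The choice $t=g_m/(C_3\Gamma_m)$ is then allowed, and gives
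$$\Delta_m-\Delta_{m+1}\ge g_m^2/(2C_3\Gamma_m).\tag{11}$$

To bound $g_m$ from below, we shrink $\beta^\circ$. The loss at a linear predictor $a$ equals $\log(1+e^{-|a|})$, plus $|a|$ if the observation is misclassified. For $0<\alpha\le1$, Lemma 7.3(a) therefore gives
$$\ell_n(\alpha\beta^\circ)-\ell_n(\beta^\circ)\le P_ne^{-\alpha|x^\top\beta^\circ|}\le\frac{C_4}{\alpha b}+\frac{\Delta_m}4,$$
where we take $C_4\ge1$. Choose $\alpha=\min\{1,4C_4/(b\Delta_m)\}$. The left side is then at most $\Delta_m/2$, trivially so if $\alpha=1$. Also $\alpha\le8C_4/(b\Gamma_m)$. Applying (3) to $\alpha\beta^\circ$ gives $g_ma_m\ge cb\Delta_m\Gamma_m$. By (11),
$$a_m^2(1-\Delta_{m+1}/\Delta_m)\ge cb^2\Delta_m\Gamma_m.$$

Together with (10), this is (5) with $q=2$, $D(u)^2=C_2bu(1+bu)/\phi$ and $\Lambda=C/\phi$. Theorem 3.1 gives $T\le C_5k/\phi$, where $C_5$ depends only on $L$. Choosing $C_1>C_5$ proves the claim.

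**Step 3: The selection.** If the safeguard is triggered at some $m\le T$, then $\mathrm{HDAIC}(m)=2\omega mR\le2\omega\zeta$. Otherwise Step 2 gives $\mathrm{HDAIC}(T)\le\ell_n(\eta)+(41+\omega)\zeta$. In both cases, Lemma 7.3(c) gives
$$H^2(\eta,\hat\beta_{\hat k})\le\mathrm{HDAIC}(\hat k)-\ell_n(\eta)\le C\zeta.$$
The variable $Z=\ell_n(\beta^\circ)-\ell_n(\eta)$ has mean $\mathrm{KL}(\eta,\beta^\circ)$ and satisfies $\mathrm Ee^{-nZ}\le1$. Its negative part thus has mean at most $1/n$. Hence $\mathrm E\zeta\le2\mathrm{KL}(\eta,\beta^\circ)+1/n+TR$, which proves the first assertion.

**Step 4: The prediction error.** Lemma 7.3(c), the bound $F_{\hat k}\ge\omega\hat kR$ and (9) give
$$H^2(\eta,\hat\beta_{\hat k})\le2F_{\hat k}\le C/\langle\hat\beta_{\hat k}\rangle.$$
If $\eta=\sigma(x^\top\beta^*)$, Lemma 7.2(e) then gives $\mathcal E_{\hat k}\le CH^2(\eta,\hat\beta_{\hat k})$. ∎

**Remark 5.1** For Gaussian predictors, Theorem 5.1 of CDI has $(\log p)^2/n$ in place of $\log p/n$, and their Remark 5.2 leaves the gap open. The theorem above closes it for logistic regression.

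For $1\le r<\infty$, $A>0$ and $1\le B\le\infty$, define
$$\Theta=\{\beta\in\mathbb R^p:\|\beta\|\le B,\ \mathrm{tail}_k(\beta)\le A\|\beta\|k^{1-r}\text{ for all }k\ge1\},$$
$$\psi=\min\{B^{1/2r}R^{1-1/2r},\ R^{(2r-1)/(2r+1)}\}.$$

**Theorem 5.2** *Assume (D1), (D2), $\omega\ge40$, $K_n=\lfloor1/(2\omega R)\rfloor$ and $\eta=\sigma(x^\top\beta^*)$. There are $c,C,R_0>0$, depending only on $L,\phi,\omega,r,A$, such that for $R\le R_0$ and every $B\in[1,\infty]$,*
$$c\psi\le\inf_{\tilde\beta}\sup_{\beta^*\in\Theta}\mathrm E\min\{1,\mathcal E(\tilde\beta)\}\le\sup_{\beta^*\in\Theta}\mathrm E\min(1,\mathcal E_{\hat k})\le C\psi.$$
*The infimum is over all estimators.*

**Proof** Put $k=\lceil\psi/R\rceil$, so that $R^{-1/2r}\le k\le2R^{-2/3}$.

**Step 1: Upper bound.** The case $\beta^*=0$ is immediate from Theorem 5.1. Otherwise let $v=\beta^*/\|\beta^*\|$. Lemma 7.1, applied to $\|\cdot-v\|^2$ with $M=2$, gives a $2k$-sparse $v_k$ with $\|v_k-v\|\le\theta_k:=4Ak^{1/2-r}$. For small $R$, we have $\theta_k\le1/2$.

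If $\|\beta^*\|\theta_k\le1/2$, Lemma 7.2(b) gives $\mathcal E(\|\beta^*\|v_k)\le C\|\beta^*\|\theta_k^2$. Otherwise, Lemma 7.2(c) gives $\mathcal E(v_k/\theta_k)\le C\theta_k$. In either case, some $2k$-sparse vector has error at most $C\min(B\theta_k^2,\theta_k)\le C\psi$. Theorem 5.1 gives the upper bound.

**Step 2: Lower bound.** The class increases with $B$, while $\psi$ is constant for $B\ge R^{-(2r-1)/(2r+1)}$. We may thus assume that $B$ is at most this value. Then $k\le2(B/R)^{1/2r}$ and $BkR\le2$.

For $k\le(p-1)/4$, there is a family $\mathcal S$ of $k$-subsets of $\{2,\dots,p\}$ with $|S\setminus S'|\ge k/4$ for distinct members and $\log|\mathcal S|\ge ck\log\{(p-1)/k\}$ (Massart, 2007, Lemma 4.10). As $k\le2p^{2/3}$, we have $\log|\mathcal S|\ge ck\log p$. Let $h=c_0\sqrt{BR}$ with $c_0$ small, and put
$$\beta^S=\frac{B}{2\|e_1\|}e_1+h\sum_{j\in S}\pm e_j.$$
By averaging over the signs, we can choose them so that $\|\sum_{j\in S}\pm e_j\|^2\le k$.

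Since $h\sqrt k\le1/4$, we have $B/4\le\|\beta^S\|\le B$. Also, $\mathrm{tail}_i(\beta^S)$ is at most $hk$ for $i\ge1$ and vanishes for $i>k$. As $hk^r\le2^rc_0B\le AB/4$, it follows that $\beta^S\in\Theta$.

For $S\ne S'$, Lemma 7.2(b) gives $\mathrm{KL}(\beta^S,\beta^{S'})\le Cc_0^2kR$. In particular, $BH^2(\beta^S,\beta^{S'})\le C$. By (D2), $\|\beta^S-t\beta^{S'}\|^2\ge\phi h^2k/4$ for every $t$. Lemma 7.2(d) therefore gives $H^2(\beta^S,\beta^{S'})\ge cc_0^2kR$.

The divergences between the laws of the full sample are at most $Cc_0^2\log|\mathcal S|$. For small $c_0$, Fano's inequality shows that every test of $S$ errs with probability at least $1/2$ for some $S$. Apply this to the test that picks the $\beta^S$ nearest to $\tilde\beta$ in Hellinger distance. Since $\mathcal E\ge H^2$ and $kR\ge\psi$, the lower bound follows. ∎

**Remark 5.2** The procedure uses none of $B$, $r$, $A$, $\phi$ or $L$. For bounded $B$, the rate is that of CDI. For large $B$, the minimax exponent is strictly smaller than theirs.

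### 5.2 Quantile Regression with a Vanishing Density

We return to the $\ell_1$ ball. Let $y=x^\top\beta^*+\varepsilon$, where $\beta^*\in\mathbb B$ and $P(\varepsilon\le0\mid x)=\pi\in(0,1)$. The loss is $(\pi-1\{y<x^\top\beta\})(y-x^\top\beta)$ minus its value at $\beta^*$, so $\varepsilon$ needs no moments.

**(QR1)** We have $\|x\|_\infty\le1$. If $\|v\|_2=1$, then $\mathrm E(x^\top v)^2\ge1/L$ and $\mathrm E\exp\{(x^\top v)^2/L\}\le2$.

**(QR2)** For some $q\ge2$, the conditional density of $\varepsilon$ at $a$ is at most $L'|a|^{q-2}$ for all $a$, and at least $|a|^{q-2}/L'$ for $|a|\le1/L'$.

Here $\ell_n$ is not differentiable, and for $q>2$ the Hessian of $\ell$ vanishes at $\beta^*$.

**Theorem 5.3** *Assume (QR1), (QR2), $R\to0$ and $\mathrm{tail}_k(\beta^*)\le Ak^{1-r}$ for all $k\ge1$, where $1\le r<\infty$. Let $K_n=\lceil R^{-1/2}\rceil$ and $\lambda=s_0\sqrt R$, where the constant $s_0$ exceeds a threshold depending only on $L$. Then*
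$$\mathcal E_{\tilde k}=O_p\Big(R^{\frac{q(2r-1)}{2+2(q-1)(2r-1)}}\Big).$$

**Proof** We verify (B1)–(B3). Since $|x^\top(\beta-\beta^*)|\le2M_1$, integrating the density twice gives
$$\mathcal E(\beta)\asymp\mathrm E|x^\top(\beta-\beta^*)|^q\asymp\|\beta-\beta^*\|_2^q.$$
So (B1) holds with $d(u)=Cu^{1/q}$.

With $t=\|h\|_1$, the remainder in (B2) is at most $tP_n(G)$, where $G=\{|y-x^\top\beta|\le t\}$. We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class with shatter coefficient $N$ on $2n$ points, it gives $P_n(G)\le2P(G)+4\log(4Np)/n$ for all $G$, with probability at least $1-1/p$. For our slabs with $\|\beta\|_0\le K_n$, we have $N\le p^{CK_n}$, so the last term is at most $2\lambda$. For $u=\mathcal E(\beta)$ and $t\le d(u)$,
$$P(G)\le2L't\,\mathrm E(|x^\top(\beta-\beta^*)|+t)^{q-2}\le Ctu/d(u)^2.$$
Since $d(u)$ is bounded on $\mathbb B$, (B2) holds with a large constant $\kappa$.

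For (B3), fix $J$ with $|J|=s\le2K_n$ and $v\in\mathbb R^J$ with $\|v\|_2=1$. Put
$$Z=\sup_{\beta\in\mathbb R^J}\big|(P_n-P)(1\{y<x^\top\beta\}-\pi)x^\top v\big|,\qquad\theta=\sqrt{sR}.$$
The indicators form at most $(n+1)^{s+1}$ patterns on the sample. For large $n$ we have $2L\theta^2\le1$, so symmetrization, Hoeffding's lemma and (QR1) give
$$\mathrm Ee^{n\theta Z}\le2(n+1)^{s+1}\big(\mathrm Ee^{2\theta^2(x^\top v)^2}\big)^n\le2(n+1)^{s+1}p^{2Ls}.$$
Hence $P(Z>s_0\theta/2)\le2(n+1)^{s+1}p^{(2L-s_0/2)s}$. Take a union bound over $s$, $J$ and a $1/2$-net of at most $5^s$ directions. For large $s_0$, with probability tending to one, $Z\le\lambda\sqrt s$ for all $J$ and all unit $v\in\mathbb R^J$. Integration along segments gives (B3).

Finally, $\mathcal V(s)\le C(sR)^{q/(2q-2)}$. Lemma 7.1, applied to $\|\cdot-\beta^*\|_2^2$, gives a $2k$-sparse $\beta^\circ\in\mathbb B$ with $\mathcal E(\beta^\circ)\le Ck^{-q(2r-1)/2}$. Apply Theorem 4.2 with $k$ a small multiple of $R^{-1/\{1+(q-1)(2r-1)\}}$, which ensures $T\le K_n$. ∎

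### 5.3 Some Comparisons with Existing Results

Combining (3) with a one-step gain is standard in greedy convex optimization; see Shalev-Shwartz et al. (2010), Temlyakov (2015) and Nguyen and Petrova (2017). The closest general result is that of Zhang (2011). It assumes fixed restricted convexity and smoothness constants for the sample loss, and its iteration count depends on an upper sparse eigenvalue. Kozbur (2017) proves that least squares forward regression selects $O(k)$ variables under a lower sparse eigenvalue alone. Theorem 3.1 gives a bound of this order when the curvature changes by an unbounded factor along the path.

Lin et al. (2023) announce a version of CDI that covers composite quantile regression. For penalized estimators, Alquier et al. (2019) obtain rates under nonquadratic growth. Their logistic bounds, like those of Abramovich and Grinshtein (2019), depend on a bound for the signal.

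The dependence of logistic regression on signal strength was worked out without sparsity by Kuchelmeister and van de Geer (2024), Hsu and Mazumdar (2024) and Chardon et al. (2024). The local geometry in Lemma 7.2 comes from this line of work. Axiotis and Sviridenko (2023) exploit the fact that the logistic loss becomes smoother as it decreases. The likelihood argument in Lemma 7.3(c) is classical; see Barron and Cover (1991).

Matsumoto and Mazumdar (2025) estimate a sparse direction at all signal strengths, optimally up to logarithms. They do not need the link function, but assume standard Gaussian predictors and exact sparsity of known order. For one-bit measurements of approximately sparse vectors, Chen, Mazumdar and Yuan (2026) prove near-optimal lower bounds, and Chen and Maleki (2026) prove instance optimality of hard thresholding. We do not claim the exponent in the noiseless limit as new. To our knowledge, the new features of Section 5.1 are the signal-free oracle inequality for a greedy method under (D2), and the adaptive minimax rate over the whole range of $B$ with no logarithmic gap.

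## 6. Conclusions

CGA+HDAIC does not need condition (C\*), and CGA does not need uniform curvature. In logistic regression, one fixed penalty is rate optimal for every finite sparsity level $r$ and every signal strength $B\ge1$. The numerical constants have not been optimized. Condition (D1) excludes discrete predictors and an intercept, and we make no minimax claim for Theorem 5.3.

## 7. Appendix

### 7.1 Some Lemmas

The first lemma is the argument of Frank and Wolfe (1956).

**Lemma 7.1** *Let $f$ be convex and differentiable, with $\|\nabla f(\beta)-\nabla f(\beta')\|_\infty\le M\|\beta-\beta'\|_1$ on the $\ell_1$ ball of radius $\|v\|_1$. For $k\ge1$, this ball contains a $2k$-sparse $\beta$ with $f(\beta)-f(v)\le8M\,\mathrm{tail}_k(v)^2/k$.*

**Proof** Let $t=\mathrm{tail}_k(v)$, and let $\beta_0$ retain the $k$ largest entries of $v$. The $\ell_1$ ball of radius $t$ about $\beta_0$ contains $v$ and lies in the given ball. Obtain $\beta_{i+1}$ by moving a fraction $2/(i+2)$ of the way from $\beta_i$ to a vertex $w$ of this smaller ball that minimizes $\nabla f(\beta_i)^\top w$. Each move adds at most one coordinate. The gaps $u_i=f(\beta_i)-f(v)$ satisfy
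$$u_{i+1}\le\frac i{i+2}u_i+\frac{8Mt^2}{(i+2)^2}.$$
Induction gives $u_i\le8Mt^2/(i+2)$ for $i\ge1$. ∎

The remaining lemmas use the notation of Section 5.1. Their constants depend only on $L$.

**Lemma 7.2** *Assume (D1). Write $\beta=\|\beta\|v$ and $\beta'=\|\beta'\|v'$ with $\|v\|=\|v'\|=1$, taking $v'=-v$ if $\beta'=0$. Put $b=\langle\beta\rangle$, $b'=\langle\beta'\rangle$, $\theta=\|v-v'\|$, $H=H(\beta,\beta')$ and $\mathrm{KL}=\mathrm{KL}(\beta,\beta')$. Then:*

*(a) $1/b\le2/b'+CH^2$;*

*(b) $\mathrm{KL}\le C\|\beta-\beta'\|^2/b$ if $\|\beta-\beta'\|\le1/2$;*

*(c) $\mathrm{KL}\le C\{1/b'+b'(\theta^2+b^{-2})\}$;*

*(d) $\min_{t\ge0}\|\beta-t\beta'\|^2\le CbH^2(1+bH^2)$;*

*(e) $\mathrm{KL}\le CH^2(1+b'H^2)$.*

**Proof** Choose $w$ so that $v,w$ are orthonormal and span a plane containing $v'$. Write
$$z=(x^\top v,x^\top w),\qquad\beta'-\beta=\alpha_1v+\alpha_2w,\qquad N^2=\alpha_1^2/b^2+\alpha_2^2.$$
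Then $\|\beta-\beta'\|/b\le N\le\|\beta-\beta'\|$. Put $a=x^\top\beta$ and $a'=x^\top\beta'$.

When $|a|\le1$, the integrand of $H^2$ is at least $c\min\{1,(a-a')^2\}$. Integrate over $|z_1|\le1/(Lb)$, $|z_2|\le1/L$, and rescale $z_1$ by $b$. This gives
$$H^2\ge cb^{-1}\min(1,N^2).\tag{12}$$
If $b'>2b$, then $N\ge1$. This proves (a).

Next, $|a-a'|\le NW$, where $W=b|z_1|+|z_2|$. For $N\le1/2$, Taylor's formula and $\sigma'(t)\le e^{-|t|}$ give
$$\mathrm{KL}\le N^2\,\mathrm E\big[W^2e^{-\|\beta\||z_1|+W/2}\big]\le CN^2/b.\tag{13}$$
The last step uses $\|\beta\|\ge b-1$ and the upper bound in (D1). This proves (b).

Let $G=\{(x^\top v)(x^\top v')<0\}$. The divergence is at most the expected loss of $\beta'$ under $\beta$, so
$$\mathrm{KL}\le\mathrm Ee^{-|a'|}+\mathrm E\,|a'|(1_G+e^{-|a|}).$$
We have $|a'|\le b'(|z_1|+\theta\|z\|_2)$, and $|z_1|\le\theta\|z\|_2$ on $G$. By (D1), the three terms are at most $C/b'$, $Cb'\theta^2$ and $Cb'(b^{-2}+\theta/b)$. This proves (c).

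For (d) and (e), suppose first that $N\le1/2$. Then (12) and (13) give (e). Take $t=1$ if $b=1$, and $t=b/(b+\alpha_1)\le2$ otherwise. This gives $\|\beta-t\beta'\|\le2N$, and (d) follows from (12).

Suppose now that $N>1/2$. Then (12) gives $1/b\le CH^2$, and (a) with the vectors exchanged gives $1/b'\le CH^2$. The set $G$ is a double wedge of angle at least $\theta$, so $P(G)\ge c\theta$. On $G\cap\{|a|\ge1\}$, the integrand of $H^2$ is at least $c$. Hence
$$c\theta\le CH^2+P(|a|<1)\le CH^2+C/b\le CH^2.$$
Part (e) now follows from (c). Part (d) follows from $\min_{t\ge0}\|\beta-t\beta'\|\le b\theta$. ∎

### 7.2 Uniform Bounds for the Logistic Loss

**Lemma 7.3** *Assume (D1), $K_nR\le1$ and $n\ge n_0(L)$. With probability at least $1-3/p$, the following hold for all $1\le s\le K_n$ and all $\beta$ with $\|\beta\|_0\le s$:*

*(a) $P_ne^{-|x^\top\beta|/2}\le C/\langle\beta\rangle+10sR$;*

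*(b) $\max_jP_nx_j^2e^{-|x^\top\beta|}\le C/\langle\beta\rangle+CsR$, where $x_j$ is the $j$th coordinate of $x$;*

*(c) $H^2(\eta,\beta)\le\ell_n(\beta)-\ell_n(\eta)+17sR$, provided $\|\beta\|\le n^2$.*

**Proof** **Step 1: A net.** For each support of size $s$, take an $n^{-2}$-net of the $\|\cdot\|$-ball of radius $n^2$. Together these nets have at most $p^s(3n^4)^s\le p^{6s}$ points. For any function $W$ of one observation, Markov's inequality gives
$$P\big(P_nW>\log\mathrm Ee^W+8sR\big)\le p^{-8s}.$$
We apply this to $p+2$ functions at each net point.

- For $W=e^{-|x^\top\beta|/2}$, we have $\log\mathrm Ee^W\le2\mathrm EW\le C/\langle\beta\rangle$.
- For $W=x_j^2e^{-|x^\top\beta|}/(2L)$, use $e^W-1\le We^W$ and apply (D1) in a plane containing $\beta$ and $e_j$. Since $|x_j|\le\|z\|_2$,
$$\log\mathrm Ee^W\le C\int\|z\|_2^2\,e^{-\|z\|_2^2/(2L)-\|\beta\||z_1|}\,dz\le C/\langle\beta\rangle.$$
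- For $W$ equal to half the log-likelihood ratio of $\beta$ to $\eta$, we have $\mathrm Ee^W=1-H^2(\eta,\beta)/2$.

The total failure probability is at most $(p+2)\sum_{s\ge1}p^{-2s}\le2/p$. Outside this event, (a)–(c) hold on the nets, with 8 in place of 10 and 16 in place of 17.

**Step 2: Extension.** We claim that, with probability at least $1-1/p$, every observation satisfies $|x^\top v|\le n\|v\|$ for all $v$ with $\|v\|_0\le K_n$. It suffices to check the bound $n/2$ on $1/2$-nets with at most $(5p)^{K_n}\le e^{3n}$ unit vectors in all. By (D1), the failure probability is at most $Cn\exp\{3n-n^2/(4L)\}\le e^{-n}\le1/p$.

On this event, moving $\beta$ to a nearest net point with the same support changes each sample linear predictor by at most $1/n$. It changes $\ell_n$ and the average in (a) by at most $1/n$, and the averages in (b) by a factor of at most $e^{1/n}$. It changes $\langle\beta\rangle$ by a factor of at most two. Since $H^2(\beta,\beta')\le\mathrm{KL}(\beta,\beta')\le\|\beta-\beta'\|^2/8$, it changes $H^2(\eta,\beta)$ by at most $1/n$. This proves all three bounds for $\|\beta\|\le n^2$, with 9 in place of 10.

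The averages in (a) and (b) decrease along rays from the origin. Since $C/n^2\le R$ for $n\ge n_0$, these two bounds extend to $\|\beta\|>n^2$. ∎

## References

Abramovich, F. and Grinshtein, V. (2019). High-dimensional classification by sparse logistic regression. *IEEE Transactions on Information Theory*, **65**, 3068–3079.

Alquier, P., Cottet, V. and Lecué, G. (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Annals of Statistics*, **47**, 2117–2144.

Axiotis, K. and Sviridenko, M. (2023). Gradient descent converges linearly for logistic regression on separable data. *International Conference on Machine Learning*.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory*, **37**, 1034–1054.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, **9**, 323–375.

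Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Chen, J. and Maleki, A. (2026). Instance optimal sparse recovery from nonlinear observations: a unified framework. arXiv:2609.02120.

Chen, J., Mazumdar, A. and Yuan, M. (2026). Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals. arXiv:2607.06750.

Chen, Y.-L., Dai, C.-S. and Ing, C.-K. High-dimensional model selection via Chebyshev greedy algorithms. Manuscript.

Copson, E. T. (1927). Note on series of positive terms. *Journal of the London Mathematical Society*, **2**, 9–12.

Diakonikolas, I., Kontonis, V., Tzamos, C. and Zarifis, N. (2020). Learning halfspaces with Massart noise under structured distributions. *Conference on Learning Theory*.

Frank, M. and Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, **3**, 95–110.

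Hsu, D. and Mazumdar, A. (2024). On the sample complexity of parameter estimation in logistic regression with normal design. *Conference on Learning Theory*.

Ing, C.-K. (2020). Model selection for high-dimensional linear regression with dependent observations. *Annals of Statistics*, **48**, 1959–1980.

Kozbur, D. (2017). Sharp convergence rates for forward regression in high-dimensional sparse linear models. arXiv:1702.01000.

Kuchelmeister, F. and van de Geer, S. (2024). Finite sample rates for logistic regression with small noise or few samples. *Sankhyā A*.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, **35**, 454–466.

Lin, C.-T., Ing, C.-K., Dai, C.-S. and Chen, Y.-L. (2023). High-dimensional model selection via Chebyshev's greedy algorithm. Conference abstract.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

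Matsumoto, N. and Mazumdar, A. (2025). Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. arXiv:2502.18393.

Nguyen, H. and Petrova, G. (2017). Greedy strategies for convex optimization. *Calcolo*, **54**, 207–224.

Shalev-Shwartz, S., Srebro, N. and Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, **20**, 2807–2832.

Temlyakov, V. N. (2015). Greedy approximation in convex optimization. *Constructive Approximation*, **41**, 269–296.

Zhang, T. (2011). Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory*, **57**, 6215–6221.
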